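# Worst-case limits of adaptive inertia in inertial proximal minimization algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much an inertial term can improve the worst-case rate of a proximal minimization algorithm when its coefficient is tuned along the run. We study smooth convex instances, on which the algorithm reduces to the heavy-ball recursion. Let $L$ be the Lipschitz constant of the gradient, $R$ a bound on the initial distance to a solution, and $N$ the number of iterations. For a fixed $K$, step sizes are at most $K/L$ and inertial coefficients lie in $[-1+1/K,1]$. We prove three lower bounds in dimension polynomial in $N$.

If the step sizes stay within a factor $K$ of each other, every deterministic adaptive rule has worst-case error $\Omega(LR^2/(N\log N))$, so it gains at most a logarithm over gradient descent. With arbitrary bounded steps and nonnegative inertia, every such rule has error $\Omega(LR^2N^{-3/2-\varepsilon})$. For each constant step size, a single function forces error $\Omega(LR^2/(N^{3/2}\log N))$ for all sequences of inertial coefficients at once. The bounds apply to the best iterate when the coefficients keep one sign. A run using both signs can evade the first or third bound only by first driving its error to at least $NLR^2$.

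**Mathematics Subject Classification:** 90C25; 90C26; 90C60

**Keywords:** Inertial algorithm; Heavy-ball method; Adaptive parameters; Lower complexity bound; Convex interpolation

## 1 Introduction

This paper concerns the speed of inertial methods for the structured problem

$$\min_{x,y}\ \{F(Ax)+G(y)+H(x,y)\},\tag{1.1}$$

in which $F$ and $H$ have Lipschitz gradients, $G$ is proper and lower semicontinuous, and $A$ is linear. When $A$ is the identity, (1.1) can be treated by the PALM algorithm of Bolte, Sabach and Teboulle [3]. Boţ, Csetnek and Nguyen [4] gave a full splitting method for surjective $A$.

Xue and Ma [17] added inertial terms to the latter method. With $z^k$ a splitting variable and $u^k$ a multiplier, their $x$-update is

$$x^{k+1}=x^k-\tau^{-1}\big(\nabla_xH(x^k,y^{k+1})+A^Tu^k+\beta A^T(Ax^k-z^{k+1})+\theta(x^k-x^{k-1})\big).\tag{1.2}$$

They prove convergence under the Kurdyka–Łojasiewicz property, and report experiments in which a larger $\theta$ gives a faster run. The coefficient of $x^k-x^{k-1}$ in (1.2) is $-\theta/\tau$, opposite in sign to the usual one [10, 14]. Their algorithm also lists a variable parameter $\theta_k$. This raises a question: *can some way of choosing the inertial coefficients, of either sign, improve the worst-case rate?*

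Any such improvement must be visible when $A=0$, $F=G=0$, and $H(x,y)=f(x)$ is convex. With variable parameters, (1.2) then reads

$$x^{k+1}=x^k-\alpha_k\nabla f(x^k)+\eta_k(x^k-x^{k-1}).\tag{1.3}$$

Polyak [14] showed that (1.3) accelerates on quadratics. On general smooth convex functions, gradient descent has error $O(LR^2/N)$, and the same order is known for (1.3) with suitable parameters [5]. Nesterov's method [9], which evaluates the gradient at an extrapolated point, attains the optimal order $LR^2/N^2$ [8].

Lessard, Recht and Packard [7] found a cycle for Polyak's parameters. The closest earlier result is due to Goujaud, Taylor and Dieuleveut [6], who used cycles to show that no *constant* pair $(\alpha,\eta)$ accelerates on smooth strongly convex functions. Related discretizations are studied in [12]. On the positive side, unbounded step sizes give partial acceleration without inertia [1], and negative inertia is useful in saddle-point problems [15].

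Two recent preprints, which we recall without exact references and do not use, treat schedules that do not react to the iterates. One gives a lower bound for predetermined nonnegative schedules, and the other gives improved rates for randomized schedules.

A cycle built for fixed parameters does not constrain an adaptive rule, which can detect the cycle and restart. Our contributions are the following. They assume bounded steps, $\eta_k\in[-1+1/K,1]$, zero initial velocity and polynomially large dimension. Runs whose coefficients change sign are subject to the proviso in Definition 3.2.

- Compared with [6], the parameters may be arbitrary deterministic functions of all values and gradients seen at the iterates. If the step sizes are comparable, the worst-case error is $\Omega(LR^2/(N\log N))$, which is sharp up to the logarithm (Theorem 3.1).
- If the rule may use arbitrarily small or zero steps and $\eta_k\ge0$, the error is still $\Omega(LR^2N^{-3/2-\varepsilon})$. Nesterov's rate is therefore out of reach (Theorem 3.2).
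- For a constant step size, as in [17], one function defeats every sequence of inertial coefficients, even one chosen with full knowledge of that function. For steps of order $1/L$, the gain over gradient descent is $O(\log^2N)$ (Theorem 3.3).

The proofs use the resisting-oracle principle of [8] and convex interpolation [2, 16]. The main new ingredient is a convex function, built along the run, that makes the speed of a weakly damped trajectory grow exponentially.

Section 2 contains three auxiliary lemmas. Section 3 gives the construction and the theorems. Section 4 applies them to particular schemes, and Section 5 concludes.

## 2 Notation and preliminaries

All spaces are Euclidean. We write $\mathcal F(L,R)$ for the convex functions with $L$-Lipschitz gradient that have a minimizer of norm at most $R$. For two triples $P=(x,g,\phi)$ and $P'=(x',g',\phi')$, each consisting of a point, a gradient and a value, put

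$$B(P,P')=\phi-\phi'-\langle g',x-x'\rangle,\qquad Q(P,P')=B(P,P')-\tfrac12\|g-g'\|^2 .$$

**Lemma 2.1** (Interpolation, cf. [2, 16]) *Let $P_j=(x_j,g_j,\phi_j)$ be a family of triples with bounded gradients and $Q(P_i,P_j)\ge0$ for all $i,j$. Then some convex function with $1$-Lipschitz gradient has value $\phi_j$ and gradient $g_j$ at every $x_j$, and all its gradients lie in the closed convex hull of the $g_j$.*

*Proof* Let $\Psi(y)=\sup_j\{\phi_j-\frac12\|g_j\|^2+\langle g_j,y-x_j+g_j\rangle\}$. The hypothesis says that at $y=x_i-g_i$ the supremum is attained by $j=i$. Hence $\Psi$ is finite and $g_i\in\partial\Psi(x_i-g_i)$. The Moreau envelope $\min_y\{\Psi(y)+\frac12\|x-y\|^2\}$ has the required properties. □

Next we define a moving frame. Start from orthonormal vectors $p_1,q_1,r_1$. Given an angle $\vartheta=\vartheta_k\ge0$ and a unit vector $o_k$ orthogonal to all previous vectors, set $\tilde q=-\sin\vartheta\,p_k+\cos\vartheta\,q_k$ and

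$$\begin{aligned}
p_{k+1}&=\cos\vartheta\,p_k+\sin\vartheta\,q_k,\\
q_{k+1}&=\cos(\sqrt{10}\vartheta)\,\tilde q+\sin(\sqrt{10}\vartheta)\,r_k,\\
r_{k+1}&=e^{-6\vartheta}\big(-\sin(\sqrt{10}\vartheta)\,\tilde q+\cos(\sqrt{10}\vartheta)\,r_k\big)+\sqrt{1-e^{-12\vartheta}}\,o_k .
\end{aligned}\tag{2.1}$$

Every frame is orthonormal. For $j\le l$, write $t_{jl}=t_{lj}=\vartheta_j+\dots+\vartheta_{l-1}$.

**Lemma 2.2** (Moving frame) *There are absolute constants $\vartheta_*,c,C>0$ with the following property. If $\kappa$ and all $\vartheta_k$ lie in $[0,\vartheta_*]$, then for $j\le l$ and $t=t_{jl}$:*

*(i) $\|p_l-p_j\|+\|q_l-q_j\|\le Ct$.*

*(ii) If $t\le2$, then $\langle q_j,p_l\rangle\ge ct$ and $\langle q_l,p_j\rangle\le-ct$.*

*(iii) $\langle p_j,p_l\rangle\ge0\ge\langle q_l,p_j\rangle$. If $t\ge1$, then $\langle q_j-\kappa p_j,p_l\rangle\ge0$.*

*(iv) For each $m$ there is a vector $y$ with $\|y\|\le1$ and $\langle p_m,y\rangle\ge\frac12$, such that $\langle p_k,y\rangle\ge0$ and $\langle q_k-\kappa p_k,y\rangle\ge0$ for all $k\le m$.*

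*Proof* Statement (i) is immediate from (2.1). For $z\in\operatorname{span}(p_j,q_j)$ and $l\ge j$, the vector $Z_l=(\langle z,p_l\rangle,\langle z,q_l\rangle,\langle z,r_l\rangle)^T$ satisfies

$$Z_{l+1}=\big(I+\vartheta_l\Xi+O(\vartheta_l^2)\big)Z_l,\qquad \Xi=\begin{pmatrix}0&1&0\\-1&0&\sqrt{10}\\0&-\sqrt{10}&-6\end{pmatrix}.$$

Telescoping gives $Z_l=(e^{t\Xi}+O(\vartheta_*t))Z_j$ for $t\le5$. The eigenvalues of $\Xi$ are $-1,-2,-3$, and

$$(e^{t\Xi})_{11}=\tfrac12e^{-t}(5-4e^{-t}+e^{-2t}),\qquad (e^{t\Xi})_{12}=-(e^{t\Xi})_{21}=\tfrac12e^{-t}(1-e^{-t})(5-3e^{-t}).$$

For small $\vartheta_*$ this proves (ii), and it proves (iii) when $t\le5$.

For larger $t$, let $(c_1,c_2,c_3)$ be the coordinates of $Z$ in the basis of eigenvectors with first entry $1$. The first two entries of $Z$ are $c_1+c_2+c_3$ and $-c_1-2c_2-3c_3$. On the cone $|c_2|+|c_3|\le c_1/10$ they are nonnegative and nonpositive, respectively. The cone is invariant for small $\vartheta_*$, because on it

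$$c_1^+\ge(1-\vartheta-C\vartheta^2)c_1,\qquad |c_2^+|+|c_3^+|\le(1-2\vartheta)c_1/10+C\vartheta^2c_1 .$$

For $z=p_j$ and $z=q_j-\kappa p_j$, the initial coordinates are $(\frac52,-2,\frac12)$ and $(\frac52,-4,\frac32)+O(\kappa)$. Both solutions lie in the cone when $4\le t\le5$, which proves (iii).

For (iv), continue the frames from index $m$, in a larger space, through angles at most $\vartheta_*$ with sum $1$. Let $y$ be the projection of the last vector $p$ onto the original space. The claim follows from (iii) and $(e^{\Xi})_{11}>0.6$. □

The last lemma concerns scalar sequences with $s^{-1}=s^0=0$ whose increments $u_k=s^k-s^{k-1}$ satisfy

$$u_{k+1}=\eta_ku_k+\alpha_k\chi_k,\qquad 0\le\chi_k\le1.\tag{2.2}$$

For $k\ge1$, let $d_k=(s^k-\max_{i<k}s^i)_+$ be the amount by which $s^k$ exceeds all earlier terms.

**Lemma 2.3** *Let $K\ge1$, $0\le\alpha_k\le\hat\alpha$ and $-1+1/K\le\eta_k\le1$. Let $V_0>0$, $0<\zeta\le\frac12$, and let $m\ge1$ be an integer. If $T\le N$ and $s^T>N(V_0+5Km\hat\alpha/\zeta)$, then there is $k_0$ with*

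$$1\le k_0\le T-m,\qquad d_{k_0}\ge V_0,\qquad \sum_{i=k_0}^{k_0+m-1}(1-\eta_i)\le\zeta .$$

*Proof* Put $\ell_i=(1-|\eta_i|)|u_i|$. Since $|u_{i+1}|\le|u_i|-\ell_i+\hat\alpha$, we have $|u_i|\le N\hat\alpha$ for $i\le T$, and $\sum_{i<T}\ell_i\le N\hat\alpha$.

Suppose that no such $k_0$ exists, and take $k\le T-m$ with $d_k\ge V_0$. Let $l<k+m$ be the first index with $\sum_{i=k}^l(1-\eta_i)>\zeta$. For $k\le i\le l$ we have $u_i\ge(1-\zeta)u_k\ge d_k/2$ and $1-|\eta_i|\ge(1-\eta_i)/(2K)$. Hence $d_k\le(4K/\zeta)\sum_{i=k}^{k+m-1}\ell_i$.

For the last $m$ indices we use $d_k\le N\hat\alpha$. Summing gives

$$s^T\le\sum_{k=1}^Td_k\le NV_0+mN\hat\alpha+4KmN\hat\alpha/\zeta,$$

a contradiction. □

## 3 Algorithm and its worst-case rate

**Algorithm 3.1** (Inertial step with variable parameters)

Let $f\in\mathcal F(L,R)$ and $x^{-1}=x^0=0$. For $k=0,\dots,N-1$, choose $\alpha_k$ and $\eta_k$ and compute $x^{k+1}$ by (1.3).

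**Assumption A** For a fixed $K\ge1$ and all $k$:

(i) $0\le\alpha_k\le K/L$;

(ii) $-1+1/K\le\eta_k\le1$.

**Definition 3.1** A *deterministic rule* is a family of maps $(x^i,f(x^i),\nabla f(x^i))_{i\le k}\mapsto(\alpha_k,\eta_k)$ whose values satisfy Assumption A. The maps may depend on $N$, $L$ and $R$. No continuity or bound on memory is required.

**Definition 3.2** A run is *$\epsilon$-slow* if one of the following holds:

(a) $f(x^k)-\min f\ge\epsilon$ for all $k\le N$;

(b) the $\eta_k$ take both signs, and for some $k^*\le N$ we have $f(x^k)-\min f\ge\epsilon$ for all $k\le k^*$ and $f(x^{k^*})-\min f\ge NLR^2$.

*Remark 3.1* The initial error is at most $LR^2/2$. Thus (b) is impossible if $f(x^k)\le f(x^0)$ for all $k$, as well as when the coefficients keep one sign.

Throughout this section, Assumption A holds and $N$ is sufficiently large in terms of $K$.

The construction rests on a simple observation. If the gradient is orthogonal to the velocity, a gradient step increases the speed, by Pythagoras' theorem. We show that a smooth convex function can sustain this effect until the algorithm damps its velocity. Damping, in turn, removes the velocity accumulated in a slowly varying coordinate.

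Let $c_0,C_1,C_2>0$ be absolute constants, to be fixed in Lemma 3.1. Consider numbers $\omega,\hat a>0$ and $n,D\ge1$ such that

$$\max\{\omega\hat a,\ D\omega^2\hat a,\ \omega/n\}\le c_0,\qquad N^{-1}\le\omega\le N,\qquad \hat a\le N.\tag{3.1}$$

For a list $(a_k,e_k)_{0\le k<m}$ with $0\le m\le N$, put $b_k=\omega a_k$ and $\Sigma_{ji}=\sum_{k=j}^{i-1}b_k^2$. We call the list *regular* if $a_0\ge N^{-2}$, $0\le a_k\le\hat a$, $\frac12\le e_k\le1$, and

$$\frac{i-j}{Dn}-1\le\Sigma_{ji}\le\frac{i-j}{n}+1\qquad(1\le j\le i\le m).\tag{3.2}$$

Initial segments of a regular list, including the empty one, are regular.

A regular list generates triples $P_k=(w_k,g_k,f_k)$, $0\le k\le m$, with vectors in $\mathbb R^{N+3}$. Put $\kappa=C_2\omega/n$, $w_0=v_0=0$, $g_0=-p_1$ and $\nu_k=\|v_k\|$, and set

$$v_{k+1}=v_k-a_kg_k,\qquad w_{k+1}=w_k+e_kv_{k+1},\qquad g_k=\omega\nu_k(\kappa p_k-q_k)\quad(k\ge1).\tag{3.3}$$

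The frames follow (2.1) with $\tan\vartheta_k=b_k/(1-\kappa b_k)$, so that $v_k=\nu_kp_k$ for $k\ge1$. The values are $f_0=f_1=0$ and

$$f_l=f_{l-1}+\langle g_l,w_l-w_{l-1}\rangle-C_1\omega^2b_{l-1}^2\nu_l^2\qquad(l\ge2).\tag{3.4}$$

The triple $P_k$ depends only on the entries $(a_j,e_j)$ with $j<k$. This is what allows the construction to follow an adaptive rule.

**Lemma 3.1** (Growth and convexity) *The constants $c_0,C_1,C_2$ and an absolute constant $C_0\ge1$ can be chosen so that, for every regular list,*

$$\tfrac14(\Sigma_{ji}-1)\le\log(\nu_i^2/\nu_j^2)\le\Sigma_{ji}\qquad(1\le j\le i\le m).\tag{3.5}$$

*Moreover, with $\Delta_{ij}=C_0\,\omega\min\{1,t_{ij}\}\max\{\nu_i,\nu_j\}$,*

$$\|g_i-g_j\|\le\Delta_{ij},\qquad B(P_i,P_j)\ge\Delta_{ij}^2\qquad(1\le i,j\le m).\tag{3.6}$$

*Proof* We choose $C_0,C_1,C_2,c_0$ in this order. The letters $c,C$ denote positive absolute constants independent of these choices. Put $\delta=\omega\hat a$ and $\Omega=1/(\omega^2\hat a)\ge D/c_0$. For small $c_0$, Lemma 2.2 applies, $b_k/2\le\vartheta_k\le2b_k\le2\delta$, and $3\kappa b_k\le1/(4Dn)$.

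From $\nu_{k+1}^2=((1-\kappa b_k)^2+b_k^2)\nu_k^2$ we get

$$\tfrac12b_k^2-3\kappa b_k\le\log(\nu_{k+1}^2/\nu_k^2)\le b_k^2 .$$

Summing and using (3.2) gives (3.5). The same inequalities give $\nu_l/\nu_j=1+O((\delta+\kappa)t_{jl})$ when $t_{jl}\le2$. With Lemma 2.2(i), this proves the first part of (3.6) and fixes $C_0$.

By (3.5) and (3.2), for $1\le l\le i$,

$$\nu_l^2\le e^{1/4}e^{-\Sigma_{li}/4}\nu_i^2\le e^{1/2}e^{-(i-l)/(4Dn)}\nu_i^2 .$$

Consequently,

$$\nu_l\le2\nu_i\ \ (l\le i),\qquad \sum_{l\le i}\nu_l^2\le CDn\,\nu_i^2,\qquad \sum_{l=2}^ib_{l-1}^2\nu_l^2\le C\nu_i^2,\tag{3.7}$$

where the last sum is compared with $\int_0^\infty e^{-x/4}dx$.

Now fix $j$ and put

$$\pi_l=\langle g_l-g_j,w_l-w_{l-1}\rangle=e_{l-1}\omega\nu_l\big[\kappa(\nu_l-\nu_j\langle p_j,p_l\rangle)+\nu_j\langle q_j,p_l\rangle\big].$$

By (3.4),

$$B(P_i,P_j)=\begin{cases}\sum_{l=j+1}^i(\pi_l-C_1\omega^2b_{l-1}^2\nu_l^2),&i>j,\\[1mm] \sum_{l=i+1}^j(-\pi_l+C_1\omega^2b_{l-1}^2\nu_l^2),&i<j.\end{cases}$$

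Call $l$ *near* if $t_{jl}\le2$, and *far* otherwise. For near $l$ we have $|\nu_l-\nu_j\langle p_j,p_l\rangle|\le Ct_{jl}\nu_j$. As $\kappa$ is small, Lemma 2.2(ii) yields

$$\operatorname{sign}(l-j)\,\pi_l\ge c\,\omega\nu_j^2t_{jl}.$$

The increments of $t_{jl}$ are at most $2\delta$. So the sum of $t_{jl}$ over all $l$ from $j$ to $l'$, inclusive, is at least $t_{jl'}^2/(4\delta)$. Hence for near $l'$,

$$\sum_{l\text{ from }j\text{ to }l'}\operatorname{sign}(l-j)\,\pi_l\ge c\,\Omega\,\omega^2\nu_j^2t_{jl'}^2.\tag{3.8}$$

For far $l$, Lemma 2.2(iii) gives

$$\pi_l\ge\tfrac12\kappa\omega\nu_l^2\quad(l>j),\qquad \pi_l\le\kappa\omega\nu_l^2\quad(l<j).\tag{3.9}$$

We distinguish four cases.

*Case 1: $i<j$ and $t_{ij}\le2$.* Use (3.8) with $l'=i+1$, and keep the term containing $b_i^2$. Then

$$B(P_i,P_j)\ge c\,\omega^2\nu_j^2(\Omega t_{i+1,j}^2+C_1\vartheta_i^2)\ge \tfrac c2\min\{\Omega,C_1\}\,\omega^2\nu_j^2t_{ij}^2 .$$

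This is at least $\Delta_{ij}^2$ for large $C_1$ and small $c_0$. We fix $C_1$ accordingly.

*Case 2: $i>j$ and $t_{ij}\le2$.* Since $\Sigma_{ji}\le4t_{ij}^2$, we get $B(P_i,P_j)\ge(c\Omega-CC_1)\omega^2\nu_j^2t_{ij}^2$. This suffices for small $c_0$.

*Case 3: $i>j$ and $t_{ij}>2$.* The last near index $l'$ has $t_{jl'}\ge1$. By (3.7)–(3.9),

$$B(P_i,P_j)\ge\omega^2\Big(c\Omega\nu_j^2+\frac{C_2}{2n}\sum_{j<l\le i,\ l\text{ far}}\nu_l^2-CC_1\nu_i^2\Big).$$

If $\Sigma_{ji}\le3$, then $\nu_i^2\le e^3\nu_j^2$, and the first term suffices for small $c_0$.

If $\Sigma_{ji}>3$, then $i-j>2n$ by (3.2). Every integer $l\in[i-n,i]$ has $\Sigma_{li}\le2$, hence $\nu_l^2\ge e^{-2}\nu_i^2$ and $\Sigma_{jl}>1$. Such an $l$ is far, because near indices satisfy $\Sigma_{jl}\le4\delta\le1$. The second term is therefore at least $\frac12e^{-2}C_2\nu_i^2$. This suffices for large $C_2$, which we now fix.

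*Case 4: $i<j$ and $t_{ij}>2$.* By (3.7)–(3.9), $B(P_i,P_j)\ge(c\Omega-CC_2D)\omega^2\nu_j^2$. Since $\Omega\ge D/c_0$ and $\nu_i\le2\nu_j$, this suffices for small $c_0$. □

*Remark 3.2* Since $\nu_1=a_0\ge N^{-2}$, inequality (3.5) shows that $\Sigma_{1m}\ge300\log N$ implies $\nu_m\ge N^{30}$.

We now attach these triples to a slowly varying coordinate $s$. Let $4\le S\le N^3$, put $\sigma=N^{-7}$, and define

$$\varphi(s)=\begin{cases}S/2-s,&s\le0,\\ (S-s)_+^2/(2S),&s\ge0.\end{cases}$$

A function $\Gamma(s,w)$ on $\mathbb R\times\mathbb R^{N+3}$ is called *admissible* if it is convex with $2$-Lipschitz gradient and

$$\Gamma\ge0=\Gamma(S,0),\qquad -1\le\partial_s\Gamma\le0,\qquad \Gamma(s,w)\ge S/16\ \text{ for }s\le S/2 .$$

For example, $\varphi(s)$ is admissible.

By *cells* we mean closed intervals, possibly single points, that lie in $[1,3S/4-1]$ at mutual distance at least $1$. The set of reals at distance at least $1$ from all cells is denoted by $J_*$. Given a regular list, let $0\le\rho\le1/32$ satisfy $8\rho\le\omega^2a_k$ for $1\le k<m$. Let $W_k$ be the closed ball with center $w_k$ and radius $\rho\nu_k$.

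**Lemma 3.2** (Extension)

*(i) For any cells $J_0,\dots,J_m$ there is an admissible $\Gamma$ such that, for $s\in J_*$,*

$$\Gamma(s,0)=\varphi(s),\qquad\nabla\Gamma(s,0)=(\varphi'(s),0),\tag{3.10}$$

*and, for $s\in J_k$ and $w\in W_k$,*

$$\Gamma(s,\sigma w)=\varphi(s)+\sigma^2(f_k+\langle g_k,w-w_k\rangle),\qquad \nabla\Gamma(s,\sigma w)=(\varphi'(s),\sigma g_k).\tag{3.11}$$

*(ii) Let $m\ge1$ and let only $J_0,\dots,J_{m-1}$ be given. Then there are an admissible $\Gamma$ satisfying (3.10), and (3.11) for $k<m$, and an affine function $\xi(w)=\langle y,w\rangle-\xi_*$, such that*

$$\Gamma\ge\xi-1,\qquad \langle\nabla_w\Gamma,y\rangle\le1,\qquad \xi\le0\text{ on }\sigma W_{m-1},\qquad \xi\ge\sigma\nu_m/8\text{ on }\sigma W_m .$$

*Proof* (i) Write $P_k(w)=(w,g_k,f_k+\langle g_k,w-w_k\rangle)$ for $w\in W_k$. For distinct $i,j\ge1$, the choice of $\rho$ gives $\rho\nu_i\le\Delta_{ij}/4$. Hence, by (3.6),

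$$B(P_i(w),P_j(w'))=B(P_i,P_j)+\langle g_i-g_j,w-w_i\rangle\ge\tfrac34\|g_i-g_j\|^2.\tag{3.12}$$

For $i=j$, both sides vanish.

The two remaining triples are $P^\circ=(0,g,0)$ with $g\in\{0,g_0\}$. Take $j\ge1$ and $w\in W_j$, and put $X=\|g_j-g_1\|$. By (3.1) and (3.7),

$$\|g_1\|\le2N^2,\qquad\|w_1\|\le N,\qquad\|w\|\le3N\nu_j\le3N^2(X+2N^2).$$

Apply (3.12) to $P_1$ and $P_j(w)$, in either order, and then replace $P_1$ by $P^\circ$. This changes $B$ by at most $CN^4X+CN^6$, while $\|g_j-g\|\le X+3N^2$. So, in either order,

$$Q\ge\tfrac14X^2-CN^4X-CN^6\ge-N^9 .$$

Between the two triples $P^\circ$ we have $Q=-\frac12$.

Now consider the triples $(s,\varphi'(s),\varphi(s))$. Since $\varphi'$ is $(1/S)$-Lipschitz, they satisfy $Q\ge B/2\ge0$. If one point lies in a cell and the other is at distance at least $1$, the segment between them contains a unit subinterval of $[0,S]$. Then $B\ge1/(2S)$, and so $Q\ge1/(4S)\ge\sigma^2N^9$.

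The quantity $Q$ is additive over the coordinates $s$ and $w$. Thus all triples prescribed by (3.10)–(3.11) satisfy $Q\ge0$, and Lemma 2.1 provides $\Gamma$, with $1$-Lipschitz gradient and $-1\le\partial_s\Gamma\le0$. The points $S$ and $3S/4$ belong to $J_*$. The tangent planes at $(S,0)$ and $(3S/4,0)$ give the other conditions of admissibility.

(ii) Let $\Gamma_0$ be the function constructed in (i) for the list without its last entry, and take $y$ from Lemma 2.2(iv). We have $\langle g_k,y\rangle\le0$ for all $k$, so $\langle\nabla_w\Gamma_0,y\rangle\le0$ everywhere.

The numbers $\langle y,w_k\rangle$ start at $0$ and are nondecreasing, and their last increment is at least $\nu_m/4$. Put $\xi_*=\sigma(\langle y,w_{m-1}\rangle+\nu_m/16)$. By (3.7), $\xi\le0$ on $\sigma W_k$ for all $k<m$, and $\xi\ge\sigma\nu_m/8$ on $\sigma W_m$. It remains to take $\Gamma=\Gamma_0+\psi\circ\xi$, where $\psi(0)=0$ and $\psi'(r)=\min\{1,r_+\}$. □

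Our test functions are averages of $M\le N^6$ admissible functions:

$$f(x)=\frac1M\sum_{\lambda=1}^M\Gamma_\lambda(s,z_\lambda),\qquad x=(s,z_1,\dots,z_M),\qquad \|x\|^2=s^2+\frac1M\sum_\lambda\|z_\lambda\|^2.\tag{3.13}$$

The space has dimension at most $N^8$, $f\in\mathcal F(2,S)$, and $\min f=0$. Under Algorithm 3.1, the coordinate $s$ satisfies (2.2), and each block $z_\lambda$ satisfies (1.3) with gradient $\nabla_w\Gamma_\lambda$.

Rescaling the variable and the values, and adding unused coordinates, transfers the construction to any $L,R$ and any dimension at least $N^8$. We therefore take $L=2$ and $R=S$ in all proofs. The level $S/16$ then equals $LR^2/(32S)$.

Let $T$ be the first index $k\le N$ with $s^k>S/2$, if there is one. We say that component $\lambda$ *fires* at time $k^*$ if $\Gamma_\lambda$ comes from Lemma 3.2(ii) with $\nu_m\ge N^{30}$, and

$$z_\lambda^{k^*-1}\in\sigma W_{m-1},\qquad z_\lambda^{k^*}\in\sigma W_m,\qquad \eta_{k^*-1}>0 .$$

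**Lemma 3.3** *If $T$ does not exist, or if some component fires at a time $k^*\le T$, then the run is $(S/16)$-slow.*

*Proof* By admissibility, $f(x^k)\ge S/16$ whenever $s^k\le S/2$. At a firing time,

$$f(x^{k^*})\ge(\sigma\nu_m/8-1)/M\ge N^{16}\ge NLR^2 .$$

If some $\eta_k$ is negative, this gives alternative (b).

Otherwise all $\eta_k$ lie in $[0,1]$. The increments $h_k=\xi(z_\lambda^k)-\xi(z_\lambda^{k-1})$ satisfy $h_{k^*}\ge0$ and $h_{k+1}\ge\eta_kh_k-K$. Hence $\xi(z_\lambda^k)\ge\sigma\nu_m/8-KN^2$ for $k^*\le k\le N$. So $f(x^k)\ge N^{16}$ for these $k$, which gives alternative (a). □

For a starting time $k_0$, the *list of the run at $k_0$* is

$$e_k=\eta_{k_0}\cdots\eta_{k_0+k},\qquad a_k=\alpha_{k_0+k}/e_k.\tag{3.14}$$

This substitution turns (1.3) into the first two equations of (3.3).

**Lemma 3.4** (Resisting oracle) *Fix $S$, a nonempty set $\mathcal P$ of at most $N^2$ quadruples $(\omega,\hat a,n,D)$ satisfying (3.1), and a deterministic rule. There is a function (3.13) on which the run is $(S/16)$-slow, provided that either $T$ does not exist or the run has the following property:*

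*(W) There are $k_0\ge1$ and $m\le T-k_0$ such that $d_{k_0}\ge2$ and, for some member of $\mathcal P$, the list (3.14) of length $m$ is regular with $\Sigma_{1m}\ge300\log N$.*

*Proof* Use one component for each pair consisting of a time $k_0\in\{1,\dots,N\}$ and a member of $\mathcal P$. Take $\rho=0$. We construct the run and the components together. At each time, every component returns a value and a gradient, and these are combined as in (3.13).

Before time $k_0$, the component answers by (3.10), so its block stays at $0$. At time $k_0$, if $d_{k_0}\ge1$ and $s^{k_0}\le S/2$, it answers by (3.11) with $k=0$. Otherwise it is fixed to be $\varphi$.

Suppose it has answered by (3.11) for the indices $0,\dots,k$, with cells $J_i=\{s^{k_0+i}\}$. Once the rule has produced $x^{k_0+k+1}$, proceed as follows.

1. If the list of length $k+1$ is regular and $\nu_{k+1}\ge N^{30}$, fix the component by Lemma 3.2(ii) with $m=k+1$. It fires at this time.
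2. If the list is regular, $\nu_{k+1}<N^{30}$, and $s^{k_0+k}+1\le s^{k_0+k+1}\le S/2$, answer by (3.11) with index $k+1$.
3. In every other case, fix the component by Lemma 3.2(i) with $m=k$.

In the first two cases the block equals $\sigma w_{k+1}$, by (3.3) and (3.14). A fixed component answers with its true value and gradient from then on. After time $N$, fix the remaining components by Lemma 3.2(i).

Each fixed function reproduces all earlier answers of its component. In particular, for a component that started at $k_0$, the earlier values of $s$ lie in $J_*$. Since the rule is deterministic, its run on the resulting $f$ is the run just constructed.

If (W) holds, then (2.2) gives $u_{k_0+k+1}\ge e_ku_{k_0}\ge1$ for $k<m$, and $s^{k_0+k}\le S/2$ for $k<m$. By Remark 3.2, the corresponding component stays in case 2 until it fires, no later than $k_0+m\le T$. Lemma 3.3 completes the proof. □

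We can now prove the main results. In each of them, the dimension is any integer at least $N^8$.

**Theorem 3.1** (Adaptive rules with comparable steps) *For every $K\ge1$ there are $c_K>0$ and $N_K$ with the following property. Let $N\ge N_K$ and $0<\hat\alpha\le K/L$. For every deterministic rule with $\hat\alpha/K\le\alpha_k\le\hat\alpha$, there is $f\in\mathcal F(L,R)$ on which the run is $\epsilon$-slow, where*

$$\epsilon=\frac{c_K\,LR^2}{N\log N}.$$

*The constant $c_K$ does not depend on $\hat\alpha$, which may be tuned to $N$.*

*Proof* If $\hat\alpha<1/N$, take $f=\varphi$ and $S=2N$. Then $s^k\le\hat\alpha N^2\le S/2$, so $T$ does not exist.

Otherwise, let $\gamma\in(0,\frac12]$ be sufficiently small in terms of $K$, and put

$$\hat a=2\hat\alpha,\qquad \omega=\sqrt{\gamma/\hat a},\qquad n=\frac1{\gamma\hat a},\qquad D=4K^2,\qquad m=1+\lceil300Dn\log N\rceil.\tag{3.15}$$

Then (3.1) holds and $m\hat\alpha=O_K(\log N)$. Apply Lemma 3.4 with this single quadruple and

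$$S=2N(2+10Km\hat\alpha)=O_K(N\log N).$$

If $T$ exists, Lemma 2.3 with $V_0=2$ and $\zeta=\frac12$ gives $k_0\le T-m$ such that $d_{k_0}\ge2$ and $e_k\in[\frac12,1]$ for $k<m$. Thus $a_k\in[\hat\alpha/K,2\hat\alpha]$, that is, $1/(Dn)\le b_k^2\le1/n$. The list is regular and $\Sigma_{1m}\ge300\log N$, so (W) holds. □

**Theorem 3.2** (Adaptive rules with arbitrary bounded steps) *Let $K\ge1$ and $0<\varepsilon\le\frac12$, and let $N$ be sufficiently large in terms of $K$ and $\varepsilon$. For every deterministic rule with $0\le\alpha_k\le K/L$ and $0\le\eta_k\le1$, there is $f\in\mathcal F(L,R)$ such that*

$$\min_{k\le N}f(x^k)-\min f\ge\frac{LR^2}{64\,N^{3/2+\varepsilon}}.$$

*Proof* Put $U=N^{1/2+\varepsilon}$, $S=2NU$, $J=\lceil2/\varepsilon\rceil$ and $\Lambda_j=N^\varepsilon(\log N)^{2j}$. Apply Lemma 3.4 with the quadruples

$$\omega=(4\Lambda_j)^{-1/2},\qquad\hat a=2K,\qquad n\in\{1,\dots,N\},\qquad D=N^{\varepsilon/2}\qquad(0\le j<J).$$

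They satisfy (3.1) for large $N$. Assuming that $T$ exists, we verify (W).

All $u_k$ are nonnegative, so $d_k=u_k$. Since $s^T>NU$, there is a first $k_2\le T$ with $u_{k_2}\ge U$. Let $k_1<k_2$ be the largest index with $\sum_{k=k_1}^{k_2-1}\alpha_k\ge U/5$. This sum is at most $U/5+K\le U/4$. For $k_1\le k<k_2$, therefore,

$$U\le u_{k_2}\le(\eta_k\cdots\eta_{k_2-1})u_k+U/4,\qquad u_k<U .$$

It follows that $u_k\ge3U/4$ on $[k_1,k_2)$ and $\eta_{k_1}\cdots\eta_{k_2-1}\ge3/4$. By the Cauchy–Schwarz inequality,

$$\sum_{k=k_1}^{k_2-1}\alpha_k^2\ge\frac{U^2}{25N}\ge\Lambda_J .$$

Let $n_j$ be the least length of an integer interval in $[k_1,k_2)$ on which $\sum\alpha_k^2\ge\Lambda_j$. As $1\le n_0\le\dots\le n_J\le N$, some $j<J$ satisfies $n_{j+1}\le Dn_j$. Choose the quadruple with this $j$ and with $n=n_j$.

Take an interval realizing $n_{j+1}$. Let $k_0$ be its first index with $\alpha_{k_0}\ge1/N$, and let $k_0+m-1$ be its last index. In the list (3.14) we have $e_k\ge3/4$, and hence $\alpha_{k_0+k}^2\le a_k^2\le2\alpha_{k_0+k}^2$.

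By the minimality of $n_j$, every subinterval of length at most $n$ has $\sum\alpha_k^2\le\Lambda_j+K^2\le2\Lambda_j$, and thus $\sum b_k^2\le1$. This gives the upper bound in (3.2). The lower bound holds because $m\le Dn$. Finally,

$$\Sigma_{1m}\ge\frac{\Lambda_{j+1}-1-K^2}{4\Lambda_j}\ge300\log N .$$

Hence (W) holds. Since $\eta_k\ge0$, the run satisfies alternative (a). □

In the next theorem, the function is chosen before the inertial coefficients. It therefore does not matter how they are computed.

**Theorem 3.3** (One function for all inertial sequences) *For every $K\ge1$ there are $c_K>0$ and $N_K$ with the following property. For $N\ge N_K$ and $0<\alpha\le K/L$, there is $f\in\mathcal F(L,R)$ such that every run with $\alpha_k\equiv\alpha$ and $\eta_k\in[-1+1/K,1]$ is $\epsilon$-slow, where*

$$\epsilon=c_K\,LR^2\max\Big\{\frac{\alpha L}{N\log^2N},\ \frac1{N^{3/2}\log N}\Big\}.$$

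*Proof* If $\alpha\le N^{-1/2}\log N$, take $f=\varphi$ and $S=2N^{3/2}\log N$. Then $s^k\le\alpha N^2\le S/2$, which gives the claim.

Otherwise use (3.15) with $\hat\alpha=\alpha$. Then $2\le m\le N$ and $1\le\alpha m=O_K(\log N)$. The list $a_k=\alpha$, $e_k=1$ of length $m$ is regular, and $\nu_m\ge N^{30}$. Put

$$\rho=\frac\gamma{16},\qquad\zeta=\frac\rho{2m},\qquad V_0=9(1+m+\alpha m^2),\qquad S=2N\Big(V_0+\frac{5Km\alpha}\zeta\Big).$$

Thus $S=O_K(N\log^2N/\alpha)$. For integers $Z\ge1$ and $V\ge4$, consider the intervals

$$J_0=[Z,Z+1],\qquad J_k=Z+kV+[-V/4,V/4]\quad(1\le k<m).$$

For every pair $(Z,V)$ for which they lie in $[1,3S/4-1]$, include in (3.13) the component given by Lemma 3.2(ii) for these cells and the list above. There are at most $S^2\le N^6$ components.

Take any run for which $T$ exists, and let $k_0$ be given by Lemma 2.3. Set $Z=\lfloor s^{k_0}\rfloor$ and $V=\lfloor u_{k_0}\rfloor\ge8(1+m+\alpha m^2)$. By (2.2),

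$$(1-\zeta)u_{k_0}\le u_{k_0+l}\le u_{k_0}+l\alpha\qquad(0\le l\le m).$$

For $k<m$ this gives

$$|s^{k_0+k}-Z-kV|\le1+m+m\zeta u_{k_0}+\alpha m^2\le V/4,$$

so $s^{k_0+k}\in J_k$. Since $s^{k_0+k}\le S/2$ and $V\le\alpha N\le S/8$, the pair $(Z,V)$ indexes a component. All earlier values of $s$ lie in its set $J_*$, so its block $z$ vanishes up to time $k_0$.

We claim that $z^{k_0+k}\in\sigma W_k$ for $k\le m$. Suppose this holds for the indices below $k$. By (3.11), the gradients received so far are $\sigma g_0,\dots,\sigma g_{k-1}$. The errors $E_l=(z^{k_0+l}-z^{k_0+l-1})/\sigma-v_l$ then satisfy $E_0=0$ and

$$E_{l+1}=\eta_{k_0+l}E_l-(1-\eta_{k_0+l})v_l\qquad(l<k).$$

By (3.7), $\|E_l\|\le2\zeta\nu_k$ for $l\le k$. Hence $\|z^{k_0+k}/\sigma-w_k\|\le2m\zeta\nu_k=\rho\nu_k$, as claimed.

The component therefore fires at time $k_0+m\le T$, and Lemma 3.3 applies. □

*Remark 3.3* The families of triples in Lemma 3.2 are semialgebraic. Suprema over such families and Moreau envelopes preserve this property. All test functions above are therefore semialgebraic as well as convex, and they have the Kurdyka–Łojasiewicz property.

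## 4 Examples

The results are worst-case statements, so we illustrate them by particular schemes instead of numerical tests.

**Example 4.1** Take $\alpha_k=1/L$ and $\eta_k=j/(j+3)$, where $j$ counts the iterations since the last restart. Restarts may be triggered by values or gradients at the iterates, in the spirit of [11]. By Theorem 3.1, the best iterate has worst-case error $\Omega(LR^2/(N\log N))$. Gradient descent with the same step has error at most $LR^2/(2N)$.

**Example 4.2** Take $\alpha_k=1/L$, and choose $\eta_k\in[0,1]$ by exact line search, at random, or by optimizing the whole sequence for the given objective. By Theorem 3.3, one function forces error $\Omega(LR^2/(N\log^2N))$ for all these choices.

**Example 4.3** In (1.2), keep $\tau\ge L/K$ fixed and replace $\theta$ by any sequence with $-\tau\le\theta_k\le(1-1/K)\tau$. Theorem 3.3 applies to the instance $A=0$, $F=G=0$, $H=f$. No such modification that keeps the objective below its initial value can guarantee the rate $O(LR^2/N^2)$ on the convex instances of (1.1).

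Table 1 collects the bounds.

**Table 1** Lower bounds for the best iterate when $\eta_k\in[0,1]$, in units of $LR^2$ and up to constants

| Step sizes | Choice of parameters | Lower bound |
|---|---|---|
| Bounded, within a fixed ratio | Deterministic, adaptive | $1/(N\log N)$ |
| Arbitrary in $[0,K/L]$ | Deterministic, adaptive | $N^{-3/2-\varepsilon}$ |
| Constant, of order $1/L$ | Any sequence $\eta_k$ | $1/(N\log^2N)$ |
| Any constant in $(0,K/L]$ | Any sequence $\eta_k$ | $1/(N^{3/2}\log N)$ |

## 5 Conclusions

With bounded, comparable step sizes and inertial coefficients of one sign in the range of Assumption A, no deterministic rule for (1.3) improves the worst-case rate of gradient descent by more than a logarithm. For a constant step of order $1/L$, even full knowledge of the objective gains at most a squared logarithm. The obstruction is that a weakly damped run can be made to gain speed exponentially, while frequent damping prevents acceleration.

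We do not know whether the exponent $3/2$ in Theorems 3.2 and 3.3 is sharp, or whether alternative (b) of Definition 3.2 can be removed. The results do not cover unbounded steps, coefficients $\eta_k>1$, or randomized rules with variable steps. Nor do they cover methods that evaluate the gradient at an extrapolated point, such as [9, 13].
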